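\documentclass[a4paper, english, 12pt, reqno]{amsart}

\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{dsfont}
\usepackage[colorlinks = true, linkcolor = blue, citecolor = blue, urlcolor = blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mesh}{\mathcal T}
\newcommand{\poly}{\mathcal P}
\newcommand{\lin}{\overline V^{\textup c}}
\newcommand{\dt}{{\Delta t}}
\newcommand{\Div}{\nabla\!\cdot\!}
\newcommand{\normal}{\boldsymbol \nu}
\newcommand{\lla}{\langle \! \langle}
\newcommand{\rra}{\rangle \! \rangle}
\newcommand{\nnorm}{\vert \! \vert \! \vert}
\newcommand{\id}{\mathds 1}

\begin{document}

\title[A short analysis of multigrid for Stokes HDG]{A short analysis of homogeneous multigrid for HDG applied to the Stokes equation}
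\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
 We give a short proof of the theorem of Lu, Wang, Kanschat, and Rupp on the V-cycle for single face hybridizable, hybrid Raviart--Thomas, and hybrid Brezzi--Douglas--Marini discretizations of the Stokes equation in augmented Lagrangian form. Under full elliptic regularity, on nested quasi-uniform meshes, with their assumptions on the injection operator, and with sufficiently many smoothing steps for the given time step, the V-cycle converges at a rate independent of the level. The proof rests on one duality estimate for skeleton functions that are orthogonal to linear finite elements. It needs no lifting into a continuous space, no averaging operator, no error estimate for the discretization, and no comparison of the three methods.
 \\[1ex] \noindent \textsc{Keywords.}
 Augmented Lagrangian approach, duality argument, hybrid discontinuous Galerkin, Stokes equation, V-cycle.
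\end{abstract}

\maketitle

\section{Introduction}

Hybrid discontinuous Galerkin (HDG) methods allow the unknowns inside the cells to be eliminated locally. For the Stokes equation, Nguyen, Peraire, and Cockburn \cite{NguyenPC10} combined this elimination with an augmented Lagrangian iteration. Each step of the iteration then consists of one symmetric positive definite system for the velocity trace on the mesh skeleton.

Multigrid theory for such systems has to deal with spaces that are not nested and bilinear forms that are not inherited. For diffusion problems, the methods in \cite{GopalakrishnanT09,CockburnDGT14} pass to continuous linear elements on the coarse levels. The homogeneous method of Lu, Rupp, and Kanschat \cite{LuRK22a,LuRK22b} keeps the HDG discretization throughout. Lu, Wang, Kanschat, and Rupp \cite{LuWKR23} extended it to the Stokes equation and, assuming elliptic regularity and enough smoothing steps, proved uniform convergence of the V-cycle for the single face hybridizable (SFH), hybrid Raviart--Thomas (RT-H), and hybrid Brezzi--Douglas--Marini (BDM-H) methods.

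Most of their work goes into the regularity approximation assumption of Duan, Gao, Tan, and Zhang \cite{DuanGTZ07}. They show that the three methods have the same matrix, prove energy stability of the injection by means of an averaging operator, and turn the skeleton residual into a bulk source by a lifting into continuous elements of higher degree. An a priori error estimate for RT-H with this source is then proved and applied on two levels. Later analyses of skeleton multigrid for the Poisson equation also pass through the discretization error. Di Pietro et al.\ \cite{DiPietroDKMR25} cover hybrid high-order methods using the averaging, the lifting, and an error estimate. Badia and Manyer \cite{BadiaM26} treat agglomerated meshes and establish energy and $L^2$ error estimates on the way.

In this paper, we prove the theorem of \cite{LuWKR23} without any of these steps. A skeleton function and its coarse Ritz quasi-projection have the same component in the coarse linear finite element space. Their energies therefore differ only by the energies of two remainders, both of which are orthogonal to that space. We show that the $L^2$ norm of any such remainder is smaller than its energy norm by a factor of the order of the mesh size. The source of the dual problem is just the piecewise constant function formed by the means of the remainder over the cell boundaries, so the divergence theorem takes us directly back to the skeleton. The outcome, Theorem \ref{TH:main}, has the same form of the contraction number as in \cite{LuWKR23}, and its constant grows no faster with the time step.

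Several ingredients are known. The common linear component expresses the quasi-orthogonality of \cite[Lem.\ 3.1]{LuRK22b} and \cite[Lem.\ 6.3]{LuWKR23}. Our duality estimate is a skeleton version of the Aubin--Nitsche argument, and both duality and conforming subspaces are classical tools in nonconforming multigrid, cf.\ \cite{Brenner89,BraessV90}. The three properties of the local solvers that we use, the smoother estimate \cite{BrambleP92}, and the induction over the levels \cite{BramblePX91,DuanGTZ07} are not new either. Our contribution is the direct route to the regularity approximation assumption in Lemmas \ref{LEM:duality} and \ref{LEM:a1}. We nevertheless prove all the ingredients, so that only textbook facts on finite elements are taken for granted.

The paper is organized as follows. Section \ref{SEC:method} fixes the discretization, and Section \ref{SEC:local} collects the properties of its local solvers. Section \ref{SEC:duality} contains the duality estimate, and Section \ref{SEC:injection} deals with injection operators. We state the main result in Section \ref{SEC:main}, prove it in Section \ref{SEC:analysis}, and close with brief conclusions.

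\section{Description of the method}\label{SEC:method}

Let $\Omega \subset \mathbb R^d$, $d \in \{2,3\}$, be a bounded Lipschitz polytope. The Stokes equation for the velocity $u$, its gradient $L$, and the pressure $p$ reads
\begin{equation*}
 L = \nabla u, \quad - \Div L + \nabla p = f, \quad \Div u = 0 \quad \text{in } \Omega, \qquad u = 0 \quad \text{on } \partial \Omega.
\end{equation*}

\subsection{Augmented Lagrangian approach}

Given a time step $\dt > 0$, the $n$th step of the iteration replaces the divergence constraint by $\frac1\dt (p^n - p^{n-1}) + \Div u^n = 0$. Eliminating $L^n$ and $p^n$ leaves $-\Div \sigma(u^n) = f - \nabla p^{n-1}$, where
\begin{equation*}
 \sigma(v) := \nabla v + \dt \, (\Div v) \, \mathbb I
\end{equation*}
and $\mathbb I$ is the identity matrix. As in \cite[(5.2)]{LuWKR23}, we assume full elliptic regularity: for every $g \in [L^2(\Omega)]^d$, the weak solution $z \in [H^1_0(\Omega)]^d$ of the auxiliary problem $-\Div \sigma(z) = g$ satisfies
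\begin{equation}\label{EQ:regularity}
 z \in [H^2(\Omega)]^d \qquad \text{and} \qquad |z|_2 \le C_\dt \| g \|_0. \tag{R}
\end{equation}

\subsection{Preliminaries and notation}

Let $\mesh_0, \mesh_1, \dots$ be nested, conforming, shape-regular, and quasi-uniform simplicial meshes, whose sizes satisfy $h_\ell \ge c_\textup{ref} h_{\ell-1}$ with $c_\textup{ref} > 0$. Fix a degree $k \ge 1$. The space $M_\ell$ consists of the functions on the skeleton of $\mesh_\ell$ that belong to $[\poly_k(F)]^d$ on each face $F$ and vanish on $\partial \Omega$. We write $\lin_\ell \subset [H^1_0(\Omega)]^d$ for the continuous, piecewise linear functions and $\gamma_\ell \colon \lin_\ell \to M_\ell$ for the trace. Quasi-uniformity and $k \ge 1$ are stated in \cite{LuRK22b} and used implicitly in \cite{LuWKR23}.

The constants hidden in $\lesssim$ and $\cong$ depend only on $d$, $k$, and the mesh constants. In particular, they are independent of the level, the time step, and the stabilization parameter.

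We denote $L^2$ products and norms on a set $X$ by $(\cdot,\cdot)_X$ and $\| \cdot \|_X$, and on $\Omega$ by $(\cdot,\cdot)$ and $\| \cdot \|_0$. On the skeleton, we use
\begin{equation*}
 \lla \lambda, \mu \rra_\ell := \sum_{T \in \mesh_\ell} (\lambda, \mu)_{\partial T}, \qquad
 \langle \lambda, \mu \rangle_\ell := \sum_{T \in \mesh_\ell} \frac{|T|}{|\partial T|} (\lambda, \mu)_{\partial T},
\end{equation*}
with norms $\nnorm \cdot \nnorm_\ell$ and $\| \cdot \|_\ell \cong h_\ell^{1/2} \nnorm \cdot \nnorm_\ell$. In these sums, bulk functions are evaluated from inside $T$, and $\normal$ is the outward unit normal of $T$. For $\lambda \in M_\ell$, we define the piecewise constant function $\bar \lambda$ by
\begin{equation*}
 \bar \lambda|_T := \frac{1}{|\partial T|} \int_{\partial T} \lambda \, \textup ds, \qquad \text{so that} \qquad \| \bar \lambda \|_\ell = \| \bar \lambda \|_0.
\end{equation*}
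Finally, recall the trace inequality \cite{BrennerS08}
\begin{equation}\label{EQ:trace}
 h_\ell \| v \|^2_{\partial T} \lesssim \| v \|^2_T + h_\ell^2 \| \nabla v \|^2_T \qquad \forall v \in H^1(T), \; T \in \mesh_\ell,
\end{equation}
whose last term can be dropped if $v \in \poly_{k+1}(T)$.

\subsection{Local solvers}

Let $\textup{RT}_k(T) = [\poly_k(T)]^d + x \poly_k(T)$. The three methods share the pressure space $Q_T = \poly_k(T)$. Their remaining spaces and their stabilization functions $\tau$ on $\partial T$ are
\begin{itemize}
 \item SFH: $W_T = [\poly_k(T)]^{d \times d}$, $V_T = [\poly_k(T)]^d$, and $\tau$ equals a constant $\tau^\star_\ell > 0$ on one face $F^\star_T$ of $T$ and zero on the others;
 \item RT-H: $W_T$ has rows in $\textup{RT}_k(T)$, $V_T = [\poly_k(T)]^d$, and $\tau = 0$;
 \item BDM-H: $W_T = [\poly_k(T)]^{d \times d}$, $V_T = [\poly_{k-1}(T)]^d$, and $\tau = 0$.
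\end{itemize}
For $\lambda \in M_\ell$, the local solution $(L_\ell \lambda, u_\ell \lambda, p_\ell \lambda)$ is, on each cell $T$, the unique element of $W_T \times V_T \times Q_T$ with
\begin{subequations}\label{EQ:local}
\begin{align}
 (L_\ell \lambda, G)_T + (u_\ell \lambda, \Div G)_T & = (\lambda, G \normal)_{\partial T}, \label{EQ:local_a} \\
 (- \Div L_\ell \lambda + \nabla p_\ell \lambda, v)_T + (\tau (u_\ell \lambda - \lambda), v)_{\partial T} & = 0, \label{EQ:local_b} \\
 \tfrac1\dt (p_\ell \lambda, q)_T - (u_\ell \lambda, \nabla q)_T & = - (\lambda, q \normal)_{\partial T} \label{EQ:local_c}
\end{align}
\end{subequations}
for all $(G, v, q) \in W_T \times V_T \times Q_T$.

\subsection{The condensed system}

The system to be solved in each augmented Lagrangian step is posed on $M_\ell$ and has the bilinear form
\begin{equation}\label{EQ:bilinear}
 a_\ell(\lambda, \mu) = (L_\ell \lambda, L_\ell \mu) + \lla \tau (u_\ell \lambda - \lambda), u_\ell \mu - \mu \rra_\ell + \tfrac1\dt (p_\ell \lambda, p_\ell \mu),
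\end{equation}
see \cite[Thm.\ 3.1]{NguyenPC10}. Its right-hand side plays no role here. We set $\| \lambda \|^2_{a_\ell} = a_\ell(\lambda, \lambda)$, define $A_\ell \colon M_\ell \to M_\ell$ by $\langle A_\ell \lambda, \mu \rangle_\ell = a_\ell(\lambda, \mu)$, and call its largest eigenvalue $\Lambda_\ell$.

\section{Some properties of the local solvers}\label{SEC:local}

We first remove the middle term of \eqref{EQ:bilinear} by the single face argument known from \cite{CockburnDG08}.

\begin{lemma}\label{LEM:stab}
 For $\lambda \in M_\ell$ and $T \in \mesh_\ell$, we have $\tau (u_\ell \lambda - \lambda) = 0$ on $\partial T$.
\end{lemma}
\begin{proof}
 Only SFH needs attention. Let $\poly^\perp$ be the $L^2$-orthogonal complement of $\poly_{k-1}(T)$ in $\poly_k(T)$. If $v \in \poly^\perp$ vanishes on $F^\star_T$, then $v = b r$ with a barycentric coordinate $b$ and $r \in \poly_{k-1}(T)$, and $(b r, r)_T = 0$ forces $v = 0$. Thus, the restriction $\poly^\perp \to \poly_k(F^\star_T)$ is injective, and it is bijective since the dimensions agree. Test \eqref{EQ:local_b} with the $v \in [\poly^\perp]^d$ that equals $u_\ell \lambda - \lambda$ on $F^\star_T$. The volume term vanishes, which leaves $\tau^\star_\ell \| u_\ell \lambda - \lambda \|^2_{F^\star_T} = 0$.
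\end{proof}

The next lemma contains the three properties that we need. Estimates of the type \eqref{EQ:lower} go back to \cite{Gopalakrishnan03}, and we obtain it from a divergence-free test function as in \cite[(4.26)]{LuWKR23}.

\begin{lemma}\label{LEM:local}
 Let $\lambda \in M_\ell$ and $w \in \lin_\ell$. Then
 \begin{align}
  a_\ell(\lambda, \gamma_\ell w) & = \lla \lambda, \sigma(w) \normal \rra_\ell = \lla \lambda - \bar \lambda, \sigma(w) \normal \rra_\ell, \label{EQ:consistency} \\
  \nnorm \lambda - \bar \lambda \nnorm_\ell & \lesssim h_\ell^{1/2} \| \lambda \|_{a_\ell}, \label{EQ:lower} \\
  \Lambda_\ell & \lesssim (1 + \dt) h_\ell^{-2}. \label{EQ:upper}
 \end{align}
\end{lemma}
\begin{proof}
 Let $\Pi$ be the $L^2$ projection onto $V_T$. We have $\Div W_T \subset V_T$ and $\nabla Q_T \subset V_T$, and $\Pi w = w$ for SFH. Hence, by Green's formula, $(\nabla w, \Pi w, -\dt \, \Div w)$ is the local solution for $\gamma_\ell w$. Testing \eqref{EQ:local_a} and \eqref{EQ:local_c} with the cellwise constants $G = \nabla w$ and $q = -\dt \, \Div w$, we find
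 \begin{equation}\label{EQ:affine}
  a_\ell(\lambda, \gamma_\ell w) = (L_\ell \lambda, \nabla w) - (p_\ell \lambda, \Div w) = \lla \lambda, \sigma(w) \normal \rra_\ell.
 \end{equation}
 Since $\bar \lambda$ and $\sigma(w)$ are constant on $T$ and $\int_{\partial T} \normal \, \textup ds = 0$, this gives \eqref{EQ:consistency}.

 For \eqref{EQ:lower}, let $\eta$ be a scalar function on $\partial T$ that has mean zero and is a polynomial of degree at most $k$ on each face. There is $g \in [\poly_k(T)]^d$ with
 \begin{equation*}
  \Div g = 0, \qquad g \cdot \normal = \eta, \qquad \| g \|_T \lesssim h_\ell^{1/2} \| \eta \|_{\partial T}.
 \end{equation*}
 Indeed, the normal trace and the moments against $[\poly_{k-1}(T)]^d$ are degrees of freedom of $\textup{RT}_k(T)$, see \cite{BoffiBF13}. On the reference simplex, prescribe $g \cdot \normal = \eta$, the moments $(g, \nabla q)_T = (\eta, q)_{\partial T}$ for $q \in \poly_k(T)$, and zero moments on the orthogonal complement of $\nabla \poly_k(T)$. This is well defined because $\eta$ has mean zero. Green's formula gives $\Div g = 0$, and divergence-free elements of $\textup{RT}_k(T)$ lie in $[\poly_k(T)]^d$. The linear map $\eta \mapsto g$ is bounded, and the Piola transformation yields the claim on $T$. Applying it row by row, we obtain a divergence-free $G \in W_T$ with $G \normal = \lambda - \bar \lambda$. Then \eqref{EQ:local_a} shows
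 \begin{equation*}
  \| \lambda - \bar \lambda \|^2_{\partial T} = (\lambda, G \normal)_{\partial T} = (L_\ell \lambda, G)_T \lesssim h_\ell^{1/2} \| L_\ell \lambda \|_T \| \lambda - \bar \lambda \|_{\partial T},
 \end{equation*}
 and \eqref{EQ:lower} follows by summation.

 For \eqref{EQ:upper}, add the equations \eqref{EQ:local} with $(G,v,q) = (L_\ell \lambda, u_\ell \lambda, p_\ell \lambda)$. By Lemma \ref{LEM:stab} and \eqref{EQ:trace},
 \begin{align*}
  \| \lambda \|^2_{a_\ell} = \lla \lambda, (L_\ell \lambda) \normal - (p_\ell \lambda) \normal \rra_\ell
  & \lesssim h_\ell^{-1} \| \lambda \|_\ell \, ( \| L_\ell \lambda \|_0 + \| p_\ell \lambda \|_0 ) \\
  & \le h_\ell^{-1} \| \lambda \|_\ell \sqrt{1 + \dt} \, \| \lambda \|_{a_\ell}. \qedhere
 \end{align*}
\end{proof}

By \eqref{EQ:lower}, a function of zero energy is constant on every cell boundary. As it vanishes on $\partial \Omega$, the form $a_\ell$ is positive definite. Moreover, \eqref{EQ:consistency} and the divergence theorem give
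\begin{equation}\label{EQ:inherited}
 a_\ell(\gamma_\ell v, \gamma_\ell w) = (\nabla v, \sigma(w)) \qquad \forall v, w \in \lin_\ell,
\end{equation}
where the right-hand side does not depend on the level.

\section{A duality estimate from the auxiliary problem}\label{SEC:duality}

The following lemma is the key step, and the only one that invokes the auxiliary problem. We abbreviate
\begin{equation*}
 \kappa := 1 + (1 + \dt) C_\dt.
\end{equation*}

\begin{lemma}\label{LEM:duality}
 Assume \eqref{EQ:regularity}, and let $0 \le j \le \ell$. If $e \in M_\ell$ is $a_\ell$-orthogonal to $\gamma_\ell \lin_j$, then
 \begin{equation*}
  \| e \|_\ell \lesssim \kappa h_j \| e \|_{a_\ell}.
 \end{equation*}
\end{lemma}
\begin{proof}
 Let $z \in [H^1_0(\Omega)]^d$ solve $-\Div \sigma(z) = \bar e$, and let $w \in \lin_j$ be its nodal interpolant. Then
 \begin{equation}\label{EQ:key}
  \| \bar e \|_0^2 = - \lla \bar e, \sigma(z) \normal \rra_\ell = \lla e - \bar e, \sigma(z) \normal \rra_\ell = \lla e - \bar e, \sigma(z - w) \normal \rra_\ell.
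 \end{equation}
 The first equality is the divergence theorem on each cell. The second holds because $e$ and $\sigma(z) \in [H^1(\Omega)]^{d \times d}$ are single valued on interior faces and $e = 0$ on $\partial \Omega$. The third is \eqref{EQ:consistency} together with $a_\ell(e, \gamma_\ell w) = 0$.

 Since $w$ is affine on the cells of $\mesh_\ell$, the trace inequality \eqref{EQ:trace} and the interpolation estimate $|z - w|_1 \lesssim h_j |z|_2$, see \cite{BrennerS08}, yield
 \begin{equation*}
  h_\ell^{1/2} \nnorm \sigma(z - w) \nnorm_\ell \lesssim (1 + \dt) \big( |z - w|_1 + h_\ell |z|_2 \big) \lesssim \kappa h_j \| \bar e \|_0.
 \end{equation*}
 Inserting this and \eqref{EQ:lower} into \eqref{EQ:key}, we get $\| \bar e \|_\ell = \| \bar e \|_0 \lesssim \kappa h_j \| e \|_{a_\ell}$. It remains to add $\| e - \bar e \|_\ell \lesssim h_\ell \| e \|_{a_\ell}$, which is \eqref{EQ:lower} again.
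\end{proof}

\section{Injection operators}\label{SEC:injection}

Following \cite{LuRK22b,LuWKR23}, we admit all linear operators $I_\ell \colon M_{\ell-1} \to M_\ell$ that satisfy, with a constant $C_I \ge 1$ independent of $\ell$,
\begin{align}
 \| I_\ell \mu \|_\ell & \le C_I \| \mu \|_{\ell-1} && \forall \mu \in M_{\ell-1}, \label{EQ:ia1} \tag{IA1} \\
 I_\ell \gamma_{\ell-1} w & = \gamma_\ell w && \forall w \in \lin_{\ell-1}. \label{EQ:ia2} \tag{IA2}
\end{align}
We keep track of $C_I$ and allow it to depend on $\dt$, as it may for injections built from the local solvers.

\begin{remark}[The interpolation operator]
 The operator $I^1_\ell$ analyzed in \cite{LuWKR23} is defined when all fine vertices lie on the coarse skeleton, as for regular refinement or bisection. It copies $\mu$ on fine faces contained in coarse faces. On a new face, it is the affine function whose value at each vertex $x$ is an average of values $\mu|_F(x)$ from coarse faces $F \ni x$. This reproduces continuous, piecewise linear functions, so \eqref{EQ:ia2} holds. Further, $h_\ell^{d-1} \| \mu \|^2_{L^\infty(F)} \lesssim \| \mu \|_F^2$, and each coarse face affects a bounded number of fine faces. Hence, \eqref{EQ:ia1} holds with $C_I \lesssim 1$.
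\end{remark}

The Ritz quasi-projection $P_{\ell-1} \colon M_\ell \to M_{\ell-1}$ is given by
\begin{equation}\label{EQ:ritz}
 a_{\ell-1}(P_{\ell-1} \lambda, \mu) = a_\ell(\lambda, I_\ell \mu) \qquad \forall \mu \in M_{\ell-1}.
\end{equation}

\begin{lemma}\label{LEM:splitting}
 Assume \eqref{EQ:ia2}. For each $\lambda \in M_\ell$, there is $w \in \lin_{\ell-1}$ such that
 \begin{equation*}
  \lambda = \gamma_\ell w + e_\ell, \qquad P_{\ell-1} \lambda = \gamma_{\ell-1} w + e_{\ell-1},
 \end{equation*}
 where $e_i \in M_i$ is $a_i$-orthogonal to $\gamma_i \lin_{\ell-1}$ for $i = \ell-1, \ell$.
\end{lemma}
\begin{proof}
 Let $\gamma_\ell w$ be the $a_\ell$-orthogonal projection of $\lambda$ onto $\gamma_\ell \lin_{\ell-1}$. For $v \in \lin_{\ell-1}$, we use \eqref{EQ:ia2}, the choice of $w$, and \eqref{EQ:inherited} to obtain
 \begin{equation*}
  a_{\ell-1}(P_{\ell-1} \lambda, \gamma_{\ell-1} v) = a_\ell(\lambda, \gamma_\ell v) = a_\ell(\gamma_\ell w, \gamma_\ell v) = a_{\ell-1}(\gamma_{\ell-1} w, \gamma_{\ell-1} v).
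 \end{equation*}
 This is the orthogonality of $e_{\ell-1}$.
\end{proof}

\section{Multigrid method and main convergence result}\label{SEC:main}

Let $\dagger$ denote adjoints with respect to the products $\langle \cdot, \cdot \rangle_\ell$. Given a linear smoother $R_\ell \colon M_\ell \to M_\ell$, set $R^i_\ell = R_\ell$ for odd $i$ and $R^i_\ell = R^\dagger_\ell$ for even $i$. The symmetric V-cycle with $m$ smoothing steps \cite{BramblePX91,LuRK22b} starts from $B_0 = A_0^{-1}$. For $\ell \ge 1$, it computes $B_\ell \mu$ from $x = 0$ by the updates
\begin{enumerate}
 \item $x \leftarrow x + R^i_\ell (\mu - A_\ell x)$ for $i = 1, \dots, m$,
 \item $x \leftarrow x + I_\ell B_{\ell-1} I^\dagger_\ell (\mu - A_\ell x)$,
 \item $x \leftarrow x + R^i_\ell (\mu - A_\ell x)$ for $i = m+1, \dots, 2m$.
\end{enumerate}
Its convergence is governed by two inequalities, required for all $\ell \ge 1$ and $\lambda \in M_\ell$. We keep their labels from \cite{LuWKR23}.
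\begin{itemize}
 \item Regularity approximation assumption:
 \begin{equation}\label{EQ:a1}
  | a_\ell(\lambda - I_\ell P_{\ell-1} \lambda, \lambda) | \le C_1 \frac{\| A_\ell \lambda \|^2_\ell}{\Lambda_\ell}. \tag{A1}
 \end{equation}
 \item Smoothing hypothesis:
 \begin{equation}\label{EQ:a3}
  \frac{\| A_\ell \lambda \|^2_\ell}{\Lambda_\ell} \le C_3 \left( \| \lambda \|^2_{a_\ell} - \| \lambda - R^{m+1}_\ell A_\ell \lambda \|^2_{a_\ell} \right). \tag{A3}
 \end{equation}
\end{itemize}
With $\mu = A_\ell \lambda$, the latter takes the usual form $\| \mu \|^2_\ell / \Lambda_\ell \le C_3 \langle K_\ell \mu, \mu \rangle_\ell$ for the symmetrized smoother $K_\ell = R^m_\ell + R^{m+1}_\ell - R^m_\ell A_\ell R^{m+1}_\ell$. Lemma \ref{LEM:a3} verifies it for the Gauss--Seidel and damped Jacobi methods, with $C_3$ independent of $\ell$, $m$, $\dt$, and $\tau^\star_\ell$.

\begin{theorem}\label{TH:main}
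 Consider SFH, RT-H, or BDM-H in the setting of Section \ref{SEC:method}, and assume \eqref{EQ:regularity}, \eqref{EQ:ia1}, and \eqref{EQ:ia2}. Then \eqref{EQ:a1} holds with
 \begin{equation}\label{EQ:c1}
  C_1 \lesssim C_I^2 \, (1 + \dt) \, \kappa^2, \qquad \kappa = 1 + (1 + \dt) C_\dt.
 \end{equation}
 If the smoother satisfies \eqref{EQ:a3} and $m > 2 C_1 C_3$, then for all $\ell \ge 0$ and $\lambda \in M_\ell$,
 \begin{equation}\label{EQ:contraction}
  | a_\ell(\lambda - B_\ell A_\ell \lambda, \lambda) | \le \delta \, a_\ell(\lambda, \lambda), \qquad \delta = \frac{C_1 C_3}{m - C_1 C_3} < 1.
 \end{equation}
\end{theorem}

This is \cite[Thm.\ 7.1]{LuWKR23} together with the verification of its hypotheses. For $C_I \lesssim 1$, the constant obtained there is \eqref{EQ:c1} with the larger quantity $(1 + \dt)^{3/2} + (1 + \dt) C_\dt$ in place of $\kappa$.

\begin{remark}[The stability assumption]
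 The remaining hypothesis (A2) of \cite{LuWKR23} asks for $\| \lambda - I_\ell P_{\ell-1} \lambda \|_{a_\ell} \le C_2 \| \lambda \|_{a_\ell}$. We do not use it. In any case, it follows from \eqref{EQ:a1} with $C_2 = C_1$, because $I_\ell P_{\ell-1}$ is self-adjoint with respect to $a_\ell$ and $\| A_\ell \lambda \|^2_\ell \le \Lambda_\ell \| \lambda \|^2_{a_\ell}$.
\end{remark}

\section{Convergence analysis}\label{SEC:analysis}

\subsection{Proof of (A1)}

\begin{lemma}\label{LEM:a1}
 Under \eqref{EQ:regularity}, \eqref{EQ:ia1}, and \eqref{EQ:ia2}, inequality \eqref{EQ:a1} holds with the constant \eqref{EQ:c1}.
\end{lemma}
\begin{proof}
 Split $\lambda$ and $P_{\ell-1} \lambda$ as in Lemma \ref{LEM:splitting}. By \eqref{EQ:inherited}, their linear components have equal energies. Thus, \eqref{EQ:ritz} and Pythagoras' theorem give
 \begin{equation*}
  a_\ell(\lambda - I_\ell P_{\ell-1} \lambda, \lambda) = \| \lambda \|^2_{a_\ell} - \| P_{\ell-1} \lambda \|^2_{a_{\ell-1}} = \| e_\ell \|^2_{a_\ell} - \| e_{\ell-1} \|^2_{a_{\ell-1}}.
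 \end{equation*}
 Lemma \ref{LEM:duality} applies to both remainders with $j = \ell - 1$, so that
 \begin{align*}
  \| e_\ell \|^2_{a_\ell} & = a_\ell(\lambda, e_\ell) = \langle A_\ell \lambda, e_\ell \rangle_\ell \lesssim \kappa h_{\ell-1} \| A_\ell \lambda \|_\ell \| e_\ell \|_{a_\ell}, \\
  \| e_{\ell-1} \|^2_{a_{\ell-1}} & = a_{\ell-1}(P_{\ell-1} \lambda, e_{\ell-1}) = \langle A_\ell \lambda, I_\ell e_{\ell-1} \rangle_\ell \\
  & \lesssim C_I \kappa h_{\ell-1} \| A_\ell \lambda \|_\ell \| e_{\ell-1} \|_{a_{\ell-1}}.
 \end{align*}
 Hence, both energies are $\lesssim C_I^2 \kappa^2 h^2_{\ell-1} \| A_\ell \lambda \|^2_\ell$. Finally, $h^2_{\ell-1} \lesssim h_\ell^2 \lesssim (1 + \dt) / \Lambda_\ell$ by \eqref{EQ:upper}.
\end{proof}

\subsection{Proof of (A3)}

This step is standard, cf.\ \cite{BrambleP92}. Let $(\phi_i)$ be a basis of $M_\ell$ obtained face by face from a fixed basis on a reference face. Since $a_\ell$ only couples faces of a common cell, each row of the stiffness matrix $\mathsf A$ has at most $N \lesssim 1$ nonzero entries.

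\begin{lemma}\label{LEM:a3}
 The Gauss--Seidel method satisfies \eqref{EQ:a3} with $C_3 \lesssim 1$. The Jacobi method with damping factor $0 < \omega < 2/N$ satisfies it with $C_3 \lesssim (\omega (2 - \omega N))^{-1}$.
\end{lemma}
\begin{proof}
 Rescaling the basis changes neither method, so let $\| \phi_i \|_{a_\ell} = 1$. Then $\mathsf A$ has unit diagonal and entries of modulus at most one. Thus, $\mathsf A$ and its triangular parts have spectral norm at most $N$. Put $r_i = a_\ell(\lambda, \phi_i)$ and write $A_\ell \lambda = \sum_i c_i \phi_i$. Norm equivalence on the reference face gives $|c|^2 \le \Lambda_\ell \sum_i c_i^2 \| \phi_i \|^2_\ell \lesssim \Lambda_\ell \| A_\ell \lambda \|^2_\ell$. Since $\| A_\ell \lambda \|^2_\ell = c \cdot r$, we conclude that $\| A_\ell \lambda \|^2_\ell / \Lambda_\ell \lesssim |r|^2$.

 A smoothing step subtracts $\sum_i y_i \phi_i$ from $\lambda$, where $\mathsf M y = r$. For Gauss--Seidel and its adjoint, $\mathsf M$ is the lower or upper triangular part of $\mathsf A$, including the diagonal. For Jacobi, it is $\omega^{-1}$ times the identity. The energy decreases by
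 \begin{equation*}
  2 y \cdot r - y \cdot \mathsf A y = y \cdot (\mathsf M + \mathsf M^{\mathsf T} - \mathsf A) y.
 \end{equation*}
 This equals $|y|^2 \ge N^{-2} |r|^2$ in the first case and is at least $\omega (2 - \omega N) |r|^2$ in the second.
\end{proof}

\subsection{Proof of the main result}

It remains to deduce \eqref{EQ:contraction} from \eqref{EQ:a1} and \eqref{EQ:a3}, which we do by the induction of \cite{BramblePX91,DuanGTZ07}.

\begin{proof}[Proof of Theorem \ref{TH:main}]
 Let $E_\ell = \id - B_\ell A_\ell$. As $E_0 = 0$, we may take $\ell \ge 1$ and assume \eqref{EQ:contraction} on level $\ell - 1$. Set $\lambda_0 = \lambda$ and $\lambda_i = (\id - R^i_\ell A_\ell) \lambda_{i-1}$, and let $*$ denote adjoints with respect to $a_\ell$.

 The smoothing steps alternate between $J = \id - R_\ell A_\ell$ and $J^*$. Hence, $\| \lambda_i \|^2_{a_\ell} = a_\ell(H^i \lambda, \lambda)$ with $H = J^* J$. The operators $J$ and $J^*$ have the same energy norm, which is at most one by \eqref{EQ:a3}. So the spectrum of $H$ lies in $[0,1]$, and the differences
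 \begin{equation*}
  \| \lambda_i \|^2_{a_\ell} - \| \lambda_{i+1} \|^2_{a_\ell} = a_\ell(H^i (\id - H) \lambda, \lambda)
 \end{equation*}
 do not increase with $i$. For $D := \| \lambda_m \|^2_{a_\ell} - \| P_{\ell-1} \lambda_m \|^2_{a_{\ell-1}}$, inequalities \eqref{EQ:a1} and \eqref{EQ:a3} therefore yield
 \begin{equation}\label{EQ:defect}
  |D| \le C_1 C_3 \left( \| \lambda_m \|^2_{a_\ell} - \| \lambda_{m+1} \|^2_{a_\ell} \right) \le \frac{C_1 C_3}{m} \left( \| \lambda \|^2_{a_\ell} - \| \lambda_m \|^2_{a_\ell} \right).
 \end{equation}

 Let $S$ be the map $\lambda \mapsto \lambda_m$. Since $R_\ell^{2m+1-i} = (R^i_\ell)^\dagger$ and $I^\dagger_\ell A_\ell = A_{\ell-1} P_{\ell-1}$, the definition of the V-cycle gives
 \begin{equation*}
  E_\ell = S^* \left( \id - I_\ell P_{\ell-1} + I_\ell E_{\ell-1} P_{\ell-1} \right) S.
 \end{equation*}
 Using the induction hypothesis, we arrive at
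 \begin{align*}
  | a_\ell(E_\ell \lambda, \lambda) | & = | D + a_{\ell-1}(E_{\ell-1} P_{\ell-1} \lambda_m, P_{\ell-1} \lambda_m) | \\
  & \le |D| + \delta \| P_{\ell-1} \lambda_m \|^2_{a_{\ell-1}} \le (1 + \delta) |D| + \delta \| \lambda_m \|^2_{a_\ell} \le \delta \| \lambda \|^2_{a_\ell},
 \end{align*}
 where the last step is \eqref{EQ:defect} with $(1 + \delta) C_1 C_3 / m = \delta$.
\end{proof}

\begin{remark}[A smaller constant]
 Lemma \ref{LEM:duality}, and with it Theorem \ref{TH:main}, also holds with $\kappa = 1 + \sqrt{1 + \dt} \, C_\dt$. To see this, let $v$ be a discontinuous, cellwise affine function on $\mesh_\ell$ whose gradient is the cellwise mean of $\nabla z$, and split $z - w = (z - v) + (v - w)$ in \eqref{EQ:key}. As $\sigma(v)$ is the cellwise mean of $\sigma(z)$, inequality \eqref{EQ:trace} and Poincar\'e's inequality give
 \begin{equation*}
  h_\ell^{1/2} \nnorm \sigma(z - v) \nnorm_\ell \lesssim h_\ell |\sigma(z)|_1 \lesssim (1 + C_\dt) h_\ell \| \bar e \|_0,
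 \end{equation*}
 where we used $\dt \, \nabla \Div z = - \bar e - \Div \nabla z$. The second identity in \eqref{EQ:affine} was proved cell by cell, so it applies to $v - w$. Since $\| \nabla (v - w) \|_0 \le |z - w|_1$, it shows
 \begin{equation*}
  | \lla e - \bar e, \sigma(v - w) \normal \rra_\ell | \lesssim \sqrt{1 + \dt} \, \| e \|_{a_\ell} \, C_\dt h_j \| \bar e \|_0,
 \end{equation*}
 and we conclude as before. If $C_\dt$ and $C_I$ are bounded, the sufficient number of smoothing steps is thus of order $(1 + \dt)^2$, compared with $(1 + \dt)^4$ in \cite{LuWKR23}.
\end{remark}

\section{Conclusions}

Under full elliptic regularity and with sufficiently many smoothing steps, uniform convergence of the homogeneous V-cycle follows from the three properties in Lemma \ref{LEM:local}, the two assumptions on the injection, and one duality argument with a piecewise constant source. The same proof serves SFH, RT-H, and BDM-H. As in \cite{LuWKR23}, the result is uniform in the level and the stabilization parameter, but not in the time step.

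\begin{thebibliography}{99}

\bibitem{BadiaM26}
S.~Badia and J.~Manyer, \emph{Geometric multigrid solvers for hybrid high-order methods on polytopal meshes}, arXiv:2603.00860, 2026.

\bibitem{BoffiBF13}
D.~Boffi, F.~Brezzi, and M.~Fortin, \emph{Mixed Finite Element Methods and Applications}, Springer, 2013.

\bibitem{BraessV90}
D.~Braess and R.~Verf\"urth, \emph{Multigrid methods for nonconforming finite element methods}, SIAM J. Numer. Anal. 27 (1990), 979--986.

\bibitem{BrambleP92}
J.~H. Bramble and J.~E. Pasciak, \emph{The analysis of smoothers for multigrid algorithms}, Math. Comp. 58 (1992), 467--488.

\bibitem{BramblePX91}
J.~H. Bramble, J.~E. Pasciak, and J.~Xu, \emph{The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms}, Math. Comp. 56 (1991), 1--34.

\bibitem{Brenner89}
S.~C. Brenner, \emph{An optimal-order multigrid method for P1 nonconforming finite elements}, Math. Comp. 52 (1989), 1--15.

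\bibitem{BrennerS08}
S.~C. Brenner and L.~R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, 2008.

\bibitem{CockburnDG08}
B.~Cockburn, B.~Dong, and J.~Guzm\'an, \emph{A superconvergent LDG-hybridizable Galerkin method for second-order elliptic problems}, Math. Comp. 77 (2008), 1887--1916.

\bibitem{CockburnDGT14}
B.~Cockburn, O.~Dubois, J.~Gopalakrishnan, and S.~Tan, \emph{Multigrid for an HDG method}, IMA J. Numer. Anal. 34 (2014), 1386--1425.

\bibitem{DiPietroDKMR25}
D.~A. Di~Pietro, Z.~Dong, G.~Kanschat, P.~Matalon, and A.~Rupp, \emph{Homogeneous multigrid for hybrid discretizations: application to HHO methods}, Numer. Methods Partial Differential Equations (2025), arXiv:2403.15858.

\bibitem{DuanGTZ07}
H.-Y. Duan, S.-Q. Gao, R.~C.~E. Tan, and S.~Zhang, \emph{A generalized BPX multigrid framework covering nonnested V-cycle methods}, Math. Comp. 76 (2007), 137--152; erratum, ibid., 2251.

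\bibitem{Gopalakrishnan03}
J.~Gopalakrishnan, \emph{A Schwarz preconditioner for a hybridized mixed method}, Comput. Methods Appl. Math. 3 (2003), 116--134.

\bibitem{GopalakrishnanT09}
J.~Gopalakrishnan and S.~Tan, \emph{A convergent multigrid cycle for the hybridized mixed method}, Numer. Linear Algebra Appl. 16 (2009), 689--714.

\bibitem{LuRK22a}
P.~Lu, A.~Rupp, and G.~Kanschat, \emph{Homogeneous multigrid for HDG}, IMA J. Numer. Anal. 42 (2022), 3135--3153.

\bibitem{LuRK22b}
P.~Lu, A.~Rupp, and G.~Kanschat, \emph{Analysis of injection operators in multigrid solvers for hybridized discontinuous Galerkin methods}, arXiv:2104.00118, 2021.

\bibitem{LuWKR23}
P.~Lu, W.~Wang, G.~Kanschat, and A.~Rupp, \emph{Homogeneous multigrid for HDG applied to the Stokes equation}, IMA J. Numer. Anal., doi:10.1093/imanum/drad079. Numbers and constants are quoted from the preprint arXiv:2302.00121 of February 2023.

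\bibitem{NguyenPC10}
N.~C. Nguyen, J.~Peraire, and B.~Cockburn, \emph{A hybridizable discontinuous Galerkin method for Stokes flow}, Comput. Methods Appl. Mech. Engrg. 199 (2010), 582--597.

\end{thebibliography}

\end{document}
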